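# Optimal waiting times in priority queues with bursty arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masuda, Kim, and Kahng studied a queue that receives independent bursts of $n$ tasks with probability proportional to $n^{-\gamma}$, gives the tasks independent uniform priorities, and executes at most one task per time step. For $\gamma>2$, they found that executing the highest priority first yields a power-law waiting-time distribution with a nonuniversal exponent. We prove that, for $\gamma>2$, no protocol executing the same total priority per unit time has a larger exponent, even if it knows the future. We then determine how much priority must be lost to shorten the waiting times, for every $\gamma>1$ and every load. The least loss compatible with a long deadline $D$, among protocols that may know the future, is obtained with its exact prefactor. When the arrival rate is at least the execution rate, it decays as $D^{-(2-\gamma)/(\gamma-1)}$, $1/\ln D$, $D^{-(\gamma-2)}$, and $D^{-2}$ for $\gamma<2$, $\gamma=2$, $2<\gamma<4$, and $\gamma\ge4$, respectively. For every $p>0$, we also obtain the least $p$th moment of the waiting time at a small given loss, up to constant factors (at $\gamma=2$, its logarithm to leading order). These moment bounds are attained without knowledge of the future.

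## I. Introduction

The time that people take to answer a message is broadly distributed. Barabási attributed this to the habit of doing the most important task first [1]. Grinstein and Linsker mapped a queue run in this way onto a random walk and derived the waiting-time distribution $P_{\rm w}(\tau)\propto\tau^{-3/2}$ for a saturated queue [2].

Masuda, Kim, and Kahng (MKK) observed that emails arrive in bursts whose sizes follow a power law with exponent $\gamma$ [3]. For $\gamma>2$, they obtained $P_{\rm w}(\tau)\propto\tau^{-\alpha}$ in two regimes. (i) If tasks arrive more slowly than they can be executed, then $\alpha=\gamma-1$. (ii) Otherwise, $\alpha=(2\gamma-3)/(\gamma-1)$ for $\gamma\le3$ and $\alpha=3/2$ for $\gamma>3$. Their analysis does not cover $\gamma\le2$, although the mailbox that they display has $\gamma\approx1.5$.

These exponents belong to one protocol. Another protocol might complete equally important work with much shorter delays, or remove the tail by abandoning a few tasks. In this paper, we show that the first is impossible at the level of exponents, and we compute the price of the second.

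The closest earlier results concern the balance between cost and mean delay. Berry and Gallager found that coming within $\varepsilon$ of the optimal cost requires a mean delay at least of order $\varepsilon^{-1/2}$ [4]. This square-root law, and control by queue-dependent prices, were developed in Refs. [5,6] and recently by Qu and Varma for a Markovian queue [7]. Our result for the mean waiting time in a saturated queue with $\gamma>3$ is the counterpart of that law, and we do not claim that exponent as new. Spencer, Sudan, and Xu showed that knowing the future can change the order of the optimal delay in admission control [8]. For the moments studied here, it does not.

We also use three known ideas: the link between deadlines and finite buffers for weighted packets [9], the comparison of finite and infinite buffers under heavy-tailed input [10,11], and the extremal roles of the first-in-first-out (FIFO) and last-in-first-out (LIFO) orders [12].

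## II. Model

The input is that of Ref. [3]. In each time step, $n$ tasks arrive with probability $\lambda_n=An^{-\gamma}$ for $n\ge1$, where $A=\lambda/\zeta(\gamma)$ and $\lambda_0=1-\lambda$. Each task has a priority $x$ uniform on $[0,1]$. Then an *opportunity* to execute one task occurs with probability $\mu$; its indicator is $b$. All these variables are independent, and the queue is initially empty. We assume $\gamma>1$ and $0<\lambda,\mu\le1$.

Write $\bar n=\mathbb E n$ and $\Lambda(z)=\mathbb Ez^n$. We distinguish three cases:

- **Case (i):** $\gamma>2$ and $\bar n<\mu$.
- **Case (ii):** $\gamma>2$ and $\bar n\ge\mu$.
- **Case (iii):** $1<\gamma\le2$, so that $\bar n=\infty$.

A *protocol* assigns to some of the opportunities distinct tasks that have already arrived. It may be random, may abandon tasks, and may depend on the entire input. It is *causal* if it does not use the future. The waiting time $\tau\ge1$ of an executed task counts the steps from arrival to execution, both included.

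A *$u$-task* is a task with $x>1-u$, and $n_u$ is the number of $u$-tasks in a burst. The total priority $V_N$ executed in $N$ steps is the integral over $u$ of the number of executed $u$-tasks. Therefore

$$
\frac{\mathbb EV_N}{N}\le v^*\equiv\int_0^1\min(\bar nu,\mu)\,du .\tag{1}
$$

Put $\varepsilon_N=v^*-\mathbb EV_N/N$. The *loss* of a protocol is $\limsup_N\varepsilon_N$. The MKK protocol has zero loss, because it serves the $u$-tasks whenever possible for every $u$.

Let $[f(\tau)]_N=N^{-1}\mathbb E\sum f(\tau)$, where the sum runs over the tasks executed by step $N$. Since the execution rate lies between $v^*-\varepsilon_N$ and $\mu$, this is within constant factors of an average over executed tasks when the loss is small. The $p$th *moment* of a protocol is $\limsup_N[\tau^p]_N$.

Constants $c,C>0$ depend only on $\lambda,\mu,\gamma,p$. We write $f\asymp g$ for $cg\le f\le Cg$, and $f\sim g$ for $f/g\to1$. For $\gamma<2$, put $\omega=(2-\gamma)/(\gamma-1)$. For $\gamma>2$, put

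$$
\theta=\gamma-2,\qquad\bar\theta=\min(\theta,1),\qquad u_*=\min(1,\mu/\bar n),\qquad x_M=1-u_*,
$$

and define $\varphi$ and $a$ by

$$
\varphi(\ell)=\mathbb E[n\min(1,n/\ell)],\qquad a(t)=t\,\varphi(a(t)).\tag{2}
$$

The function $\varphi(\ell)$ is nonincreasing, and $\ell\varphi(\ell)$ is nondecreasing. Asymptotically, $\varphi(\ell)$ and $a(t)$ are constant multiples of $\ell^{-\bar\theta}$ and $t^{1/(1+\bar\theta)}$, with additional factors $\ln\ell$ and $\sqrt{\ln t}$ at $\gamma=3$. The symbol $\alpha$ always denotes the MKK exponent. In case (ii), $1/(1+\bar\theta)=2-\alpha$.

**Theorem 1.** *Let $\gamma>2$. There are constants $c,t_0$ such that the following hold for every $t\ge t_0$ and every protocol with loss at most $\varepsilon$.*

*(a) If $\varepsilon\le ct^{-\theta}$, then $\liminf_N[\mathbf 1(\tau>t)]_N\ge ct^{-\theta}$.*

*(b) In case (ii), if $\varepsilon\le c\,(a(t)/t)^2$, then $\liminf_N[\min(\tau,t)]_N\ge c\,a(t)$.*

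In particular, a protocol with zero loss cannot have a limiting waiting-time distribution $P_{\rm w}(\tau)=O(\tau^{-\alpha'})$ with $\alpha'>\alpha$.

**Theorem 2.** *Let $\varepsilon(D)$ be the infimum of the loss over all protocols, causal or not, whose executed tasks all have $\tau\le D$. Then $\varepsilon(D)\sim F(\mu D)$ as $D\to\infty$, with $F$ given in Table I.*

**Table I.** Least loss under a deadline, with $L=\mu D$.

| Range | $F(L)$ |
|---|---|
| $1<\gamma<2$ | $C_0L^{-\omega}$ |
| $\gamma=2$ | $\mu^2/(2A\ln L)$ |
| case (i), or case (ii) with $\gamma<4$ | $C_1L^{-\theta}$ |
| case (ii) with $\gamma=4$ | $(C_1+C_2)L^{-2}$ |
| case (ii) with $\gamma>4$ | $C_2L^{-2}$ |

The constants are

$$
C_0=\mu\Big(\frac{\mu}{c_\gamma}\Big)^{\frac1{\gamma-1}}\int_0^\infty\frac{dw}{E_{2-\gamma}(w^{\gamma-1})},\qquad
C_1=\frac{Au_*^\gamma}{\gamma(\gamma-1)(\gamma-2)},\qquad
C_2=\frac{\pi^2\sigma^4}{12\,\bar n},\tag{3}
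$$

except that $C_2$ is halved when $\bar n=\mu$. Here $c_\gamma=A\Gamma(2-\gamma)/(\gamma-1)$, $\sigma^2={\rm Var}(n_{u_*}-b)$, and $E_\nu(z)=\sum_{j\ge0}z^j/\Gamma(1+\nu j)$ is the Mittag-Leffler function.

For $p>0$, put $\bar p=\min(p,1)$ and $\beta=p/(1+\bar p)$.

**Theorem 3.** *Let $M_p(\varepsilon)$ be the infimum of the $p$th moment over all protocols with loss at most $\varepsilon$. The following hold as $\varepsilon\to0$, and remain true if only causal protocols are allowed.*

*Case (i). $M_p\asymp1$, $\ln(1/\varepsilon)$, and $\varepsilon^{1-p/\theta}$ for $p<\theta$, $p=\theta$, and $p>\theta$, respectively.*

*Case (ii). For $p<\alpha-1$, $M_p\asymp1$. For $p=\alpha-1$, $M_p\asymp\ln(1/\varepsilon)$, replaced by $\ln^{3/2}(1/\varepsilon)$ if $\gamma=3$. For $p>\alpha-1$,*

$$
M_p\asymp\varepsilon^{-\kappa_1}+\varepsilon^{-\kappa_2},\qquad
\kappa_1=\frac{p}{2\bar\theta}-\frac{1-\bar p}{2},\qquad\kappa_2=\frac p\theta-1,\tag{4}
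$$

*where the first term is multiplied by $\ln^p(1/\varepsilon)$ if $\gamma=3$, and the second by $\ln^{p/\theta}(1/\varepsilon)$ if $\theta=\beta$.*

*Case (iii). $M_p\asymp\varepsilon^{-p/\omega}$ for $\gamma<2$, and $\ln M_p\sim p\mu^2/(2A\varepsilon)$ for $\gamma=2$.*

The classical limit theorems used in the proofs are stated in Appendix B as (T1)–(T3).

## III. The queue-length distribution

We use two kinds of queue. Both have bounded length and use every opportunity when nonempty. Let $q$ be the length at the start of a step, and $Q\ge q$ the length after the arrivals. In both kinds, $q$ is a finite Markov chain, and the steady state means the Cesàro limit of its law. The next value of $q$ is $(Q-b)^+$, so in the steady state $Q$ is stochastically at most $q+1$.

Each level $k\ge1$ is crossed upward and downward equally often. Hence

$$
\mu\,\mathbb P(Q=k)=\mathbb P(q<k\le Q),\qquad
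\mu\,\mathbb E[f(Q);Q\ge1]=\mathbb E\sum_{k=q+1}^{Q}f(k).\tag{5}
$$

A binomial variable with mean at least $k$ is at least $k$ with probability at least $1/2$. Thus $\mathbb P(n_u\ge k)\ge\frac12\mathbb P(n\ge k/u)\ge c(u/k)^{\gamma-1}$. If all $u$-tasks are admitted while the queue is shorter than $k$, Eq. (5) gives

$$
\mathbb P(Q\le k)\ge\big[1+c(u/k)^{\gamma-1}\big]\,\mathbb P(Q<k).\tag{6}
$$

### A. The finite list

The *$L$-list* is the MKK protocol with one change: after each burst, only the $L$ tasks of highest priority are retained. Its $u$-tasks form a queue with $Q=\min(q+n_u,L)$.

Call a task *pending* from its arrival step through its execution step. Tasks that are never executed are never pending.

**Lemma 1.** *A protocol with at most $L$ pending tasks at all times executes, by any step, no more $u$-tasks than the $L$-list.*

*Proof.* For the list, let $X_t$ count the $u$-tasks executed by step $t$, and put $Y_t=X_{t-1}+Q_t$. Then

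$$
Y_t=\min(Y_{t-1}+n_{u,t},\,X_{t-1}+L),\qquad X_t=\min(X_{t-1}+b_t,\,Y_t).
$$

For the other protocol, use the number of pending $u$-tasks in place of $Q_t$. The same relations hold with $\le$, and induction finishes the proof. ∎

Put $\Lambda_u(z)=\Lambda(1-u+uz)$. We may assume $\Lambda_u(0)>0$, which excludes only $u=\lambda=1$. Let $\pi_k=\mathbb P(Q=k)$. For $k\le L$, Eq. (5) reads $\mu\pi_k=\mathbb P(q<k\le q+n_u)$. The right-hand side involves only $\pi_0,\dots,\pi_k$, and the coefficient of $\pi_k$ is $\mu[1-\Lambda_u(0)]<\mu$. Thus $\pi_k/\pi_0$ does not depend on $L$.

The formal series $\Pi(z)=\sum_{k\ge0}(\pi_k/\pi_0)z^k$ satisfies

$$
\mu(1-z)(\Pi-1)=(1-\Lambda_u)\big[(\mu+z-\mu z)\Pi-\mu(1-z)\big].
$$

Writing $W_u(L)=1/\pi_0=\sum_{k\le L}\pi_k/\pi_0$, we obtain

$$
\sum_{L\ge0}W_u(L)z^L=\frac{\mu\Lambda_u(z)}{\Delta(z)},\qquad\Delta(z)=(\mu+z-\mu z)\Lambda_u(z)-z.\tag{7}
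$$

Up to sign, $\Delta$ is the denominator of the MKK generating function, but Eq. (7) needs no stability condition. The function $\Delta$ is convex, with $\Delta(0)>0$ and $\Delta(1)=0$. By Pringsheim's theorem, the series converges at every $z\in(0,1)$ with $\Delta(z)>0$.

The loss of the list is exactly

$$
\mathcal E(L)=\int_0^1d_L(u)\,du,\qquad d_L(u)=\frac{\mu}{W_u(L)}-(\mu-\bar nu)^+ .\tag{8}
$$

Let $\delta=\bar nu-\mu$. For $\delta\le0$, $d_L(u)$ is the overflow rate $\mathbb E(q+n_u-L)^+$. For $\delta\ge0$, it is the idle rate $\mu\pi_0$. Since the queue grows pathwise with $u$, the overflow rate increases with $u$ and the idle rate decreases.

We now show that $\mathcal E(L)\sim F(L)$.

**Case (i).** Fix $u>0$ with $\delta<0$. The unbounded queue obeys the same recursion, and $\mathbb P(Q_\infty=0)=|\delta|/\mu$. Hence

$$
d_L(u)=|\delta|\,\frac{\mathbb P(Q_\infty>L)}{\mathbb P(Q_\infty\le L)}.
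$$

The variable $Q_\infty$ is the supremum of a random walk with steps $n_u-b$, plus an independent copy of $n_u$, whose tail is of smaller order. Binomial concentration gives $\mathbb P(n_u>k)\sim\mathbb P(n>k/u)$. By (T1),

$$
d_L(u)\sim\mathbb E(n_u-L)^+\sim\frac{Au^{\gamma-1}}{(\gamma-1)(\gamma-2)}L^{-\theta}.\tag{9}
$$

Since $d_L(u)\le d_L(1)$, dominated convergence gives $\mathcal E(L)\sim C_1L^{-\theta}$.

**Case (ii).** Write $\varphi=\varphi(L)$. Appendix A proves the uniform bound

$$
d_L(u)\le C\varphi\min\Big(1,\frac{\varphi^2}{\delta^2}\Big)+Ce(L)\mathbf 1(\delta<0),\qquad e(L)=\frac{\mathbb E[n\min(n,L)^3]}{L^3}.\tag{10}
$$

Split $d_L=d'+d''$ into nonnegative parts bounded by the first and second terms, respectively.

For $\gamma\le4$, we have $e(L)=O(L^{-\theta})$. For fixed $u<u_*$, $d'=O(\varphi^3)=o(L^{-\theta})$, so $d''$ obeys Eq. (9). Therefore $\int d''du\sim C_1L^{-\theta}$. For $\gamma>4$, $\int d''du=O(e(L))=o(L^{-2})$.

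For $\gamma<4$, $\int d'du=O(\varphi^2)=o(L^{-\theta})$. For $\gamma\ge4$, put $\delta=s/L$ and $z=e^{-y/L}$. Since $\Delta(z)=z(\mathbb Ez^{n_u-b}-1)$, Eq. (7) gives, for large fixed $y$,

$$
L^{-2}\sum_kW_u(k)e^{-yk/L}\to\frac{\mu}{\sigma^2y^2/2-sy}.
$$

This is the Laplace transform of $t\mapsto\mu(e^{2st/\sigma^2}-1)/s$. By (T2) and Eq. (8),

$$
L\,d_L(u)\to\frac{|s|}{e^{2|s|/\sigma^2}-1}.
$$

Moreover, $Ld''\to0$ and $Ld'\le C\min(1,s^{-2})$. Each half line in $s$ therefore contributes $\pi^2\sigma^4/(24\bar n)$ to $\lim L^2\int d'du$. Both half lines occur if $\bar n>\mu$, and only one if $\bar n=\mu$. This gives $C_2$.

**Case (iii).** For $\gamma<2$, we have $1-\Lambda(1-y)\sim c_\gamma y^{\gamma-1}$ as $y\to0$. With $u=wL^{-\omega}$, Eq. (7) gives, for large fixed $y$,

$$
L^{-1}\sum_kW_u(k)e^{-yk/L}\to\frac1{y-\kappa y^{\gamma-1}},\qquad\kappa=\frac{c_\gamma w^{\gamma-1}}{\mu}.
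$$

This is the transform of $E_{2-\gamma}(\kappa t^{2-\gamma})$, so $W_u(L)\to E_{2-\gamma}(\kappa)$ by (T2). Iterating Eq. (6) gives $W_u(L)\ge\exp(cw^{\gamma-1})$. Dominated convergence in Eq. (8) yields $\mathcal E(L)\sim C_0L^{-\omega}$.

For $\gamma=2$, we have $1-\Lambda(1-y)\sim Ay\ln(1/y)$. Put $u=w/\ln L$. For $w<\mu/A$, the same transform tends to $\mu/[(\mu-Aw)y]$, so $d_L(u)\to\mu-Aw$. For $w\ge\mu/A$, monotonicity gives $d_L(u)\to0$. Equation (6) gives $d_L(u)\le e^{-cw}$. Hence

$$
\mathcal E(L)\ln L\to\int_0^\infty(\mu-Aw)^+dw=\frac{\mu^2}{2A}.
$$

### B. Threshold protocols

Fix $0=r_0\le r_1\le\cdots$, with $r_k=1$ for large $k$. The tasks of a burst are examined one at a time, in an order independent of their priorities. A task that finds $k-1$ tasks in the queue is admitted if $x>r_k$, and is abandoned otherwise. Admitted tasks are executed in FIFO or LIFO order. Such a protocol is causal, and it never reaches a length $k$ with $r_k=1$.

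**Lemma 2.** *For any burst distribution with finite mean, the loss $\varepsilon$ of a threshold protocol satisfies*

$$
\varepsilon+\mathbb E\Big[\frac{\bar n}2(r_q-x_M)^2+(\mu-\bar n)^+r_q\Big]\le\mathbb E\,U(q),\qquad U(k)=\mathbb E[n(r_{k+n}-r_k)].\tag{11}
$$

*Proof.* The admitted and executed totals differ by a bounded amount. Write each admitted priority as $r_k+(x-r_k)$. By Eq. (5), the first parts contribute $\mu\mathbb Er_Q\ge\mu\mathbb Er_q$ per step. Each task of a burst faces a threshold at most $r_{q+n}$, so the second parts contribute at least

$$
\tfrac12\mathbb E[n(1-r_{q+n})^2]\ge\mathbb E\big[\tfrac{\bar n}2(1-r_q)^2-U(q)\big].
$$

Now use the identity $\frac{\bar n}2(1-r)^2+\mu r=v^*+\frac{\bar n}2(r-x_M)^2+(\mu-\bar n)^+r$. ∎

Under FIFO, a task admitted in place $k$ waits for $k$ opportunities. By Eq. (5), the $p$th moment $M$ satisfies

$$
M\le C\,\mathbb EQ^p .\tag{12}
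$$

## IV. Congestion probability

In this section, $\gamma>2$. A task is *important* if $x>x_M$, and $x-x_M$ is its *excess*. The total $V_N$ is at most $x_M$ times the number of opportunities, plus the excess of the executed important tasks. Since $v^*=\mu x_M+\bar nu_*^2/2$,

$$
N\varepsilon_N\ge\mathbb E\big[\text{excess of important tasks that have arrived but are unexecuted after step }N\big].\tag{13}
$$

Let $\tilde S_j$ be the centered random walk with steps $n_u-b$. Uniformly in $u$ and $\ell\ge1$,

$$
\mathbb E\max_{j\le t}|\tilde S_j|\le C[\ell+t\varphi(\ell)].\tag{14}
$$

Indeed, bursts with $n>\ell$ contribute at most $2t\varphi(\ell)$. The rest of each step has variance at most $C\ell\varphi(\ell)$, and contributes at most $C\sqrt{t\ell\varphi(\ell)}$ by Doob's inequality. Taking $\ell=\max(1,a(t))$ bounds the left-hand side by $Ca(t)$.

We assume case (ii) for the rest of the section. A *window* is an even number $T$ of consecutive steps within $[1,N]$, and its tasks are the important tasks arriving in it. Let $S_j$ be the number of its tasks minus the number of opportunities in its first $j$ steps. This walk has mean zero.

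Fix a small $\xi>0$. For $1\le\ell\le T$, a window is *$\ell$-congested* if

- $S_j\ge3\ell$ for all $T/2<j\le T$, and
- at most $\ell$ of its tasks have excess at most $\xi\ell/T$.

**Lemma 3.** *Under any protocol, either the tasks of an $\ell$-congested window left unexecuted after step $N$ have total excess at least $\xi\ell^2/T$, or those executed by step $N$ satisfy*

$$
\sum\min(\tau,T)\ge\frac{\ell T}2\qquad\text{and}\qquad\sum\tau^p\ge c\,T\ell^p(\ell/T)^{1-\bar p}.\tag{15}
$$

*Proof.* If at least $2\ell$ tasks are left unexecuted, the first alternative holds. Otherwise, after each step in the second half of the window, at least $\ell$ of its tasks are waiting and will be executed by step $N$. This proves the first inequality.

For $p\le1$, the second follows from $\tau^p\ge T^{p-1}\min(\tau,T)$. For $p>1$, at most $2T$ of the tasks have $\tau\le\ell/8$, since all of these are executed within $2T$ steps. The others have $\sum\tau\ge\ell T/4$, and hence $\sum\tau^p\ge(\ell/8)^{p-1}\ell T/4$. ∎

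This lemma holds for every realization, which is why knowledge of the future cannot circumvent the bounds below.

**Lemma 4.** *There is $c_0>0$ such that, for small $\xi$ and large $T$, a given window is $a(T)$-congested with probability at least $c_0$.*

*Proof.* By Eq. (14), there is $K$ such that, with probability at least $1/2$, the walk stays above $S_{T/2}-Ka(T)$ throughout the second half. By (T3), the independent event $S_{T/2}\ge(K+3)a(T)$ has probability at least some $4c_0>0$. The condition on excesses fails with probability at most $\bar n\xi\le c_0$, by Markov's inequality. ∎

To combine typical fluctuations with rare bursts, take a large parameter $B$ and put

$$
h=B^{-p},\qquad\psi(\ell)=(\ell/B)^\beta,\qquad\text{so that}\quad h\ell^p=\psi(\ell)^{1+\bar p}.\tag{16}
$$

Define $\ell_0$ and $\delta_0$ by $\varphi(\ell_0)=\psi(\ell_0)=\delta_0$, and set

$$
J=\mathbb E[n\min(1,\psi(n));\,n>\ell_0],\qquad g=\delta_0^2+J.
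$$

Both $\ell_0$ and $B/\ell_0$ grow at least as positive powers of $B$. Summation gives $J\asymp B^{-\theta}$ for $\beta>\theta$ and $J\asymp B^{-\theta}\ln B$ for $\beta=\theta$. For $\beta<\theta$, it gives $cB^{-\theta}\le J\le C\delta_0\ell_0^{-\theta}\le C\delta_0^2$. Consequently, for each fixed $K\ge1$,

$$
g\asymp\delta_0^2+B^{-\theta}(\ln B)^{\mathbf 1(\beta=\theta)}\asymp\delta_0^2+\mathbb E[n\psi(n);\,K\ell_0\le n\le B].\tag{17}
$$

**Lemma 5.** *For large $B$, every protocol with loss $\varepsilon$ and $p$th moment $M$ satisfies $\varepsilon+hM\ge cg$.*

*Proof.* Define the cost of a window as the excess of its unexecuted tasks plus $h\sum\tau^p$ over its executed tasks. By Eq. (13), any random family of disjoint windows has expected total cost at most $N(\varepsilon_N+h[\tau^p]_N)$. By Lemma 3 and Eq. (16), an $\ell$-congested window with $\ell/T\asymp\psi(\ell)$ costs at least $c\ell\psi(\ell)$.

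First, divide time into windows of length $T=2\lceil\ell_0/\delta_0\rceil$, for which $a(T)\asymp\ell_0$. Lemma 4 gives $\varepsilon+hM\ge c\delta_0^2$.

Second, let every burst with $K\ell_0\le n\le B$ start a window with

$$
T(n)=2\lceil n/\psi(n)\rceil\le4n/\psi(n),\qquad\ell=u_*n/12.
$$

The lengths are bounded for fixed $B$, so windows extending beyond $N$ are negligible. Given the time and size of the burst, consider four events.

1. Another such window, at least as long, meets this one. The probability is at most $2\mathbb E[T(n');K\ell_0\le n'\le B]\le8\varphi(\ell_0)/\psi(K\ell_0)=8K^{-\beta}$, where $n'$ is an independent burst size.
2. The burst has fewer than $u_*n/2$ important tasks. The probability is at most $4/(u_*n)$.
3. The walk formed by the other $T-1$ steps goes below $-u_*n/8$. By Eq. (14), the probability is at most $C(\ell_0+T\delta_0)/n\le C(K^{-1}+K^{-\beta})$.
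4. More than $\ell$ tasks have excess at most $\xi\ell/T$. The probability is at most $\xi(1+\bar n)$.

For large $K$, small $\xi$, and large $B$, none of these occurs with probability at least $1/2$. The windows avoiding all four events are disjoint. They are also $\ell$-congested, because $S_j\ge u_*n/2-1-u_*n/8\ge3\ell$. Thus

$$
\varepsilon+hM\ge c\,\mathbb E[n\psi(n);K\ell_0\le n\le B].
$$

Equation (17) completes the proof. ∎

## V. The waiting-time distribution

### A. The tail: proof of Theorem 1

At most $t$ tasks of one burst can be executed with $\tau\le t$. A burst of size $n$ contains on average $u_*n/2$ tasks with excess above $u_*/2$. Jensen's inequality and Eq. (13) give

$$
\frac{2\varepsilon_N}{u_*}+[\mathbf 1(\tau>t)]_N\ge\mathbb E(u_*n/2-t)^+\ge ct^{-\theta}.
$$

This proves (a), after decreasing $c$.

For (b), divide time into windows of length $T$. Lemmas 3 and 4 give

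$$
\frac{T^2\varepsilon_N}{\xi\,a(T)^2}+\frac{2[\min(\tau,T)]_N}{a(T)}\ge c_0-o(1)\qquad(N\to\infty).
$$

Taking $T=2\lfloor t/2\rfloor$ proves (b). ∎

### B. The deadline: proof of Theorem 2

Fix $0<\eta<\mu$. Call step $t$ *atypical* if the number of opportunities in steps $t,\dots,t+D-1$ differs from $\mu D$ by more than $\eta D$. This has probability at most $2e^{-2\eta^2D}$.

For the lower bound, take a protocol with deadline $D$. It has at most $D$ pending tasks at any step, and at most $L_+=\lceil(\mu+\eta)D\rceil$ at a typical step. Cancel the execution of all tasks pending at atypical steps. This adds at most $2De^{-2\eta^2D}$ to the loss. By Lemma 1, the resulting loss is at least $\mathcal E(L_+)$.

For the upper bound, run the list with $L_-=\lfloor(\mu-\eta)D\rfloor$. Keep its execution times and the set of tasks that it eventually executes, but reassign these tasks in order of arrival. This is feasible, because at least $j$ of them have arrived by the $j$th execution. The number of pending tasks is unchanged, so $V_N$ changes by at most $L_-$.

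Every opportunity is used while a task is pending, so a task arriving at a typical step has $\tau\le D$. Cancel the tasks arriving at atypical steps. We obtain

$$
\mathcal E(L_+)-2De^{-2\eta^2D}\le\varepsilon(D)\le\mathcal E(L_-)+2De^{-2\eta^2D}.
$$

Use $\mathcal E\sim F$, let $D\to\infty$, and then let $\eta\to0$. ∎

For $\mu=1$, the same argument gives the exact identity $\varepsilon(D)=\mathcal E(D)$.

### C. The moments: proof of Theorem 3

All upper bounds below use threshold protocols and are therefore causal.

**Case (i).** Since $\tau^p\ge c\sum_{t\ge1}t^{p-1}\mathbf 1(\tau>t)$, Theorem 1(a) gives

$$
M_p\ge c\sum_{t_0\le t\le c\varepsilon^{-1/\theta}}t^{p-1-\theta},
$$

which is the required lower bound.

For the upper bound, use FIFO with $r_k=\min(1,hk^p)$ and small $h$. For any $\eta>0$, $(k+n)^p-k^p\le\eta k^p+C_\eta n^p$. Hence

$$
U(k)\le\eta\bar nr_k+C_\eta\mathbb E[n\min(1,hn^p)].
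$$

With $\eta=(\mu-\bar n)/(2\bar n)$, Eqs. (11) and (12) yield

$$
\varepsilon+hM\le C\,\mathbb E[n\min(1,hn^p)].
$$

The right-hand side has order $h$, $h\ln(1/h)$, and $h^{\theta/p}$ for $p<\theta$, $p=\theta$, and $p>\theta$. Choosing $h$ to make it equal to the permitted loss proves the claim.

**Case (ii).** With the notation of Eq. (16), choose

$$
r_k=\min(1,\,x_M-\rho_k+\chi_k),\qquad\rho_k=x_M\frac{\varphi(k+k_0)}{\varphi(k_0)},\qquad\chi_k=\psi(k+\ell_0)-\delta_0 .
$$

The term $\rho_k$ keeps the queue from emptying, and $\chi_k$ drains it after a burst.

Since $\ell\varphi(\ell)$ is nondecreasing, $\rho_k-\rho_{k+n}\le\rho_k\min(1,n/(k+k_0))$. The contribution of $\rho$ to $U(k)$ is thus at most $\rho_k\varphi(k+k_0)$. This is at most $\bar n\rho_k^2/8$ for a large constant $k_0$. If $x_M=0$, the contribution vanishes.

Put $y=k+\ell_0$. The increment $\chi_{k+n}-\chi_k$ is at most $C\psi(y)n/y$ for $n\le y$, and at most $C\psi(n)$ for $n>y$. Since increments of $r$ are at most one, the contribution of $\chi$ is at most

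$$
C\psi(y)\varphi(y)+CJ\le C\delta_0(\chi_k+\delta_0)+CJ\le\bar n\chi_k^2/8+Cg .
$$

We have $\chi_k\le C\delta_0$ for $k\le\ell_0$, and $\rho_k\le C\delta_0$ for $k>\ell_0$. At every reachable length, therefore,

$$
(r_k-x_M)^2=(\chi_k-\rho_k)^2\ge\tfrac12(\chi_k^2+\rho_k^2)-C\delta_0^2 .
$$

Substitution into Eq. (11) gives $\varepsilon+\mathbb E\chi_q^2\le Cg$, and hence

$$
\varepsilon+\mathbb E\,\psi(Q+\ell_0)^2\le Cg.\tag{18}
$$

For $p\ge1$, we use FIFO. Equations (12), (16), and (18) give $hM\le Cg$.

For $p<1$, we use LIFO. Let $Z_s(t)$ count the tasks present after the arrivals of step $s$ that are executed in steps $s,\dots,s+t-1$. An executed task is counted for exactly $\min(\tau,t)$ values of $s$.

Suppose that $Q_s=k$. Then $Z_s(t)$ is $k$ minus the least queue length at the end of these $t$ steps. Let this minimum occur at step $j$, and let $i\le j$ be the last step with $Q_i\ge k$. In steps $i+1,\dots,j$, every task with $x>r_k$ is admitted. Thus

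$$
Z_s(t)\le1+\max_{s\le i\le j<s+t}\ \sum_{l=i+1}^j\big(b_l-n_{1-r_k,\,l}\big).
$$

Each summand has mean $\bar n(r_k-x_M)\le\bar n\psi(k+\ell_0)$. By Eq. (14),

$$
\mathbb E[Z_s(t)\mid Q_s=k]\le C\min\big(k,\ a(t)+t\psi(k+\ell_0)\big).
$$

The sum $\sum_{t\ge1}t^{p-2}\min(v,t)$ is at most $Cv^p$ for $v>0$, and at least $cv^p$ for $v\ge1$. With $y=Q+\ell_0$, it follows that

$$
M\le C\,\mathbb E\sum_{t\ge1}t^{p-2}\min(y,a(t))+C\,\mathbb E\big[y^p\psi(y)^{1-p}\big].\tag{19}
$$

Since $y^p\psi(y)^{1-p}=\psi(y)^2/h$, the second term is at most $Cg/h$. If $p>\alpha-1$, split the first sum at $T=y/\varphi(y)$, where $a(T)=y$. Both parts are at most

$$
CyT^{p-1}=Cy^p\varphi(y)^{1-p}\le Cy^p\psi(y)^{1-p}.
$$

Thus $hM\le Cg$ in this range as well.

For every $p>\alpha-1$, we have now matched Lemma 5. Choosing $B$ so that $g$ is a suitably large or small constant multiple of $\varepsilon$ gives

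$$
M_p(\varepsilon)\asymp\varepsilon B^p,\qquad\text{where }g\asymp\varepsilon.
$$

By Eq. (17), $B$ is comparable to the larger of two solutions. The solution of $\delta_0^2=\varepsilon$ has $\varphi(\ell_0)=\sqrt\varepsilon$ and $\varepsilon B^p=\ell_0^p\delta_0^{1-\bar p}$, which is the first term of Eq. (4). The solution of $B^{-\theta}(\ln B)^{\mathbf 1(\beta=\theta)}=\varepsilon$ gives the second term. The logarithmic factors are those stated.

It remains to treat $p\le\alpha-1$. Put $G(T)=\sum_{t\le T}t^{p-2}a(t)$. This has order $1$ for $p<\alpha-1$. For $p=\alpha-1$, it has order $\ln T$, or $\ln^{3/2}T$ if $\gamma=3$. Summing Theorem 1(b) with weights $t^{p-2}$ gives $M_p\ge cG(\varepsilon^{-c})$.

For the upper bound, the thresholds ensure $y\le CB$, so the first term of Eq. (19) is at most $CG(B^C)$. Here $\beta<\theta$, so $g\asymp\delta_0^2$. With $T=\ell_0/\delta_0$, the second term is at most

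$$
Cg/h\asymp T^{p-1}a(T)\le CG(B^C).
$$

The loss is at most $B^{-c}$, so taking $B$ to be a power of $1/\varepsilon$ finishes this case.

**Case (iii).** Apply Lemma 1, with $L=D$, to the tasks executed with $\tau\le D$. Integration over $0<u<u_0$ shows that every protocol with loss at most $\varepsilon$ obeys

$$
\varepsilon+u_0\liminf_N[\mathbf 1(\tau>D)]_N\ge\int_0^{u_0}d_D(u)\,du .
$$

For $\gamma<2$, take $u_0=D^{-\omega}$. By Sec. III A, the integral is at least $cu_0$. Choosing $D$ to be a small multiple of $\varepsilon^{-1/\omega}$ gives $M_p\ge cD^p$.

For $\gamma=2$, take $u_0=\mu/(A\ln D)$. The integral is asymptotic to $\mu^2/(2A\ln D)$. Choosing $\ln D\sim(1-\eta)\mu^2/(2A\varepsilon)$ gives $M_p\ge c_\eta D^p$ for every fixed $\eta\in(0,1)$.

For the upper bounds, we use FIFO with at most $L$ tasks, so that $M\le CL^p$.

For $\gamma<2$, put $1-r_k=\min(1,Kk^{-\omega})$ for $1\le k\le L$, and $r_k=1$ for $k>L$. For a large constant $K$, Eq. (6) gives

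$$
\mathbb P(Q\le k)\ge\Big(1+\frac{\omega+1}k\Big)\mathbb P(Q<k)\qquad(K^{1/\omega}\le k\le L).
$$

Hence $\mathbb P(Q\le k)\le C[(k+1)/L]^{\omega+1}$. By Eq. (5), the executed priority per step is at least $\mu\mathbb Er_Q$. The loss is therefore at most $C\mathbb E(Q+1)^{-\omega}$, which is $O(L^{-\omega})$ by summation over dyadic ranges.

For $\gamma=2$, ignore all bursts larger than $L/\ln^2L$ and put $r_k=\min(1,k/L)$. The remaining input has mean $\bar n'\sim A\ln L$ and optimal value $\mu-\mu^2/(2\bar n')$. For this input, $U(k)\le A/\ln^2L$. By Lemma 2, the total loss is at most $(1+o(1))\mu^2/(2A\ln L)$.

Solving for $L$ in the two cases completes the proof. ∎

## VI. Discussion and Summary

The MKK exponents are the largest attainable at zero loss. Thus the heavy tail is forced by the aim of completing the important tasks, whatever the order of execution. At $\gamma=3$ in case (ii), Theorem 1(b) also shows that the law $\tau^{-3/2}$ needs a correction, since the truncated mean grows at least as $\sqrt{t\ln t}$.

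Once a loss is permitted, typical fluctuations compete with isolated large bursts. In case (ii), Eq. (4) shows that the bursts dominate a diverging $p$th moment when $\gamma<\gamma_c(p)$, where

$$
\gamma_c(p)=\begin{cases}2+p/(1+p),&p\le1,\\ 2+p/2,&1\le p\le2,\\ 2+2p/(p+2),&p\ge2.\end{cases}
$$

This boundary tends to the transition of Table I at $\gamma=4$ as $p\to\infty$. The transition of $\alpha$ at $\gamma=3$ does not appear in the deadline problem at all.

The dependence on burstiness is not monotone, and the hardest input has $\gamma=2$. For smaller $\gamma$, tasks of nearly maximal priority are plentiful. At $\gamma=3/2$, the value of the mailbox displayed in Ref. [3], a deadline $D$ costs a loss of order $1/D$ in this model.

The protocol that attains Table I uses the future. The FIFO threshold protocols give causal substitutes. They hold at most $L$ or $CB$ tasks, and if $D$ is $2/\mu$ times that bound, cancelling late executions adds an exponentially small loss. For large $p$, the estimates of Sec. V C give a causal loss $O(F(D))$, except in case (ii) with $\gamma\ge4$. There they give $O(D^{-2+\eta})$ for any $\eta>0$. We have not determined the best causal prefactors, or the constant factors in Theorem 3.

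## Appendix A: Uniform bound for the finite list

We prove Eq. (10). Write $\varphi=\varphi(L)$, so that $\mathbb E[n_u\min(n_u,L)]\le L\varphi$.

Let $\delta\le0$, and apply Eq. (5) to $f(k)=\min(k,L)^j$. Extending the sum up to $q+n_u$ adds $L^j$ for each overflowing task. Since $Q\ge q$,

$$
L^jd_L(u)=\mathbb E\sum_{k=q+1}^{q+n_u}f(k)-\mu\mathbb Ef(Q)\le\delta\,\mathbb Eq^j+\mathbb E\big[n_u\{f(q+n_u)-f(q)\}\big].
$$

For $j=1$, this gives $d_L(u)\le\varphi$. For $j=3$ and $\delta<0$, maximization over $q$ gives

$$
L^3d_L(u)\le\mathbb E\big[-|\delta|q^3+CL\varphi q^2\big]+CL^3e(L)\le\frac{C(L\varphi)^3}{\delta^2}+CL^3e(L).
$$

Let $\delta>0$. Monotonicity gives $d_L(u)\le d_L(u_*)\le\varphi$. Apply Eq. (5) to $f(k)=[(L+1-k)^+]^3$, and put $y=L+1-q$. Using $f(q+n_u)\ge y^3-3y^2\min(n_u,y)$, we obtain

$$
(L+1)^3d_L(u)=\mu\mathbb Ef(Q)-\mathbb E\sum_{k=q+1}^{q+n_u}f(k)\le\mathbb E\big[-\delta y^3+6L\varphi y^2\big]\le\frac{C(L\varphi)^3}{\delta^2}.
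$$

These bounds together give Eq. (10).

## Appendix B: Classical results

**(T1)** [13] Let a random walk have independent identically distributed steps $X$ with finite negative mean and $\mathbb P(X>k)\sim Ck^{-\nu}$, $\nu>1$. Its supremum exceeds $L$ with probability asymptotic to $\mathbb E(X-L)^+/|\mathbb EX|$.

**(T2)** [14, Chap. XIII] Let $f_L$ be nonnegative nondecreasing functions on $[0,\infty)$. Suppose that their Laplace transforms converge, for all large arguments, to that of a continuous function $f$. Then $f_L(t)\to f(t)$ for every $t>0$. The extended continuity theorem gives convergence of the integrals over intervals, and monotonicity gives pointwise convergence. The expansions of $\Lambda$ in Sec. III A are the Abelian theorems of the same chapter.

**(T3)** [14, Chap. XVII] Let a random walk $S_T$ have independent identically distributed centered steps $X$, bounded below, with $\mathbb P(X>k)\sim Ck^{1-\gamma}$ and $\gamma>2$. Divide $S_T$ by $T^{1/(\gamma-1)}$, $\sqrt{T\ln T}$, or $\sqrt T$ for $\gamma<3$, $\gamma=3$, or $\gamma>3$. The quotient converges in distribution to a stable law whose support is unbounded above.
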